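\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\V}{{\mathcal V}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\EE}{{\mathbb E}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Near-Optimal Monitoring for PTZ Visual Sensor Networks of Any Size:\\ Parallax Governs the Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how long a network of Pan-Tilt-Zoom (PTZ) cameras needs to approach its globally optimal configuration. Cameras have unlimited range, so every sensor may interact with every other, and existing guarantees either take time exponential in the number of sensors or stop at a fraction $1-1/e$ of the optimum. We show that, when each region is credited to its best view, the difficulty is set by a geometric quantity $\Lambda$, the parallax index. It is bounded by a constant over terrains of bounded slope and in scenes of bounded depth complexity, for any number and placement of cameras. We first prove a separator theorem: up to a small loss per sensor, every network splits into independent groups of $O(\Lambda)$ cameras. We then prove that the payoff-based algorithm of Hatanaka, Wasa and Fujita, with one constant changed, comes within any fixed loss per sensor of the global optimum in $e^{O(\Lambda)}$ rounds, whatever the size of the network. It also tracks the optimum of a changing environment. Finally, we construct scenes showing that, under the gap exponential time hypothesis, time $e^{\Omega(\Lambda)}$ is necessary even for a centralized algorithm that knows the environment.
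\end{abstract}

\section{Introduction}
\label{sec:1}

In cooperative environmental monitoring, each camera of a visual sensor network chooses its pan, tilt and zoom so that the network as a whole records as much information as possible. The information in a view is unknown until the view is taken. Hatanaka, Wasa and Fujita \cite{HWF} formulated this task as a potential game and proved that a simple payoff-based algorithm eventually selects the global optimum.

The motivation of \cite{HWF} is monitoring on a large scale, and there the theory is incomplete. The relation between exploration rate and performance is left open. The number $n$ of sensors enters the exponent of the annealing schedule. Adaptation is asserted only for changes that are sufficiently slow, with no bound on the speed. It is thus unknown whether global optimality means anything for a large network within a finite time.

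The usual way to remove $n$ is to assume a finite sensing range and a bounded sensor density, so that the game is local. Vision sensors violate this assumption. A camera sees a nearby rock and a distant ridge in one image, thousands of cameras may see the same ridge, and occlusion decides in an irregular way who shares what with whom.

This paper derives locality from perspective instead of assuming it. The idea is that many cameras standing close together, relative to what they look at, can record only a few panoramas' worth of image between them. We call this number of panoramas the {\it parallax index} $\Lambda$. We show that it bounds the interaction across a suitably chosen surface, that it controls the time needed by payoff-based learning, and that the resulting dependence on $\Lambda$ cannot be improved.

\subsection*{Related Works and Contributions}

The payoff-based algorithms of \cite{HWF,GHF,MS,ZM} come with asymptotic guarantees. Finite-time bounds for log-linear learning in general potential games are exponential in $n$ \cite{MOK}, and faster rates are known when players are largely interchangeable \cite{BM}, which cameras are not.

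Orientation of directional sensors has been studied as a combinatorial problem in \cite{AA,FG}. The objective is submodular, so a fraction $1-1/e$ of the optimum is attainable in polynomial time \cite{CCPV}. Recent multi-agent algorithms attain such constant fractions online \cite{Zh} or with bandit feedback \cite{XT}. Approximation schemes are classical for planar graphs and for objects of bounded size \cite{LT,HM}, and geometric separators are known for objects with bounded overlap \cite{MTTV,SW}. None of these hypotheses holds for fields of view. We take from \cite{SW,HP} the device of cutting just outside a smallest cube, and from \cite{LT} its recursive use. The estimate of the visual interaction across the cut is the new part.

The closest result on dynamics is that of Hutchcroft, Rospuskova and Tamuz \cite{HRT}. They show that logit response is near-efficient, in time independent of $n$, for a pure coordination game on amenable graphs of bounded degree. The underlying free energy method goes back to Holley \cite{Ho}; see also \cite{LMRRW}. We use that method too. Here, however, the degree is unbounded, the objective changes, and sensors explore concurrently using only experienced payoffs, so the process is not reversible.

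This paper makes the following contributions:
\begin{itemize}
\item a separator theorem for visual sensor networks with arbitrary placement, unlimited range and occlusion, which yields an additive approximation scheme (Theorem \ref{thm:sep}),
\item a finite-time bound, free of $n$, on the distance of payoff-based learning from the time-varying global optimum (Theorems \ref{thm:main} and \ref{thm:anneal}), and
\item a conditional lower bound showing that the exponential dependence on $\Lambda$ and the additive form of the error are both unavoidable (Theorem \ref{thm:hard}).
\end{itemize}
Throughout, $c$ denotes a positive absolute constant whose value may change between statements, and a maximum over the empty set is $0$.

\section{Visual Sensor Networks and Environment}
\label{sec:2}

\subsection{Sensors and Scene}

We use the model of \cite{HWF}. Sensors $i\in\V=\{1,\dots,n\}$ stand at distinct points $p_i\in{\mathbb R}^3$. The scene consists of finitely many opaque closed polygons $\Q_j$, which overlap only in sets of zero area. Let $d_{ij}>0$ be the distance from $p_i$ to $\Q_j$. Let $\omega_{ij}$ be the fraction of all directions from $p_i$ in which the first polygon met is $\Q_j$. Thus $\sum_j\omega_{ij}\le1$.

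Sensor $i$ has a set $\A_i$ of at most $K$ actions, and $\A=\prod_i\A_i$. An action fixes an optical axis and a half view angle $\psi\in(0,\pi/2)$ of a pinhole camera with a circular image. After $a_i$, the next action must lie in $\C_i(a_i)\subseteq\A_i$.

\begin{assumption}\label{ass:1}
Each $\C_i(a_i)$ contains $a_i$ and at least two other actions. The relation $a_i'\in\C_i(a_i)$ is symmetric and defines a connected graph on $\A_i$.
\end{assumption}

\begin{assumption}\label{ass:2}
If $\omega_{ij}>0$, the diameter of $\Q_j$ is at most $d_{ij}$.
\end{assumption}

Assumption \ref{ass:1} is taken from \cite{HWF} and implies $K\ge3$. Assumption \ref{ass:2} asks only that the scene be divided finely enough.

\subsection{Parallax Index}

\begin{definition}[Parallax Index]\label{def:1}
The parallax index $\Lambda$ is the least number $\Lambda\ge1$ such that
\begin{equation}
\sum_j\max\{\omega_{ij}:\ i\in S,\ d_{ij}\ge\rho\}\le\Lambda
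\label{eq:par}
\end{equation}
for every $\rho>0$ and every $S\subseteq\V$ whose positions have diameter at most $\rho$.
\end{definition}

In (\ref{eq:par}), the sensors of $S$ pool their best views of the distant part of the scene. Always $\Lambda\le n$. In ordinary scenes $\Lambda$ is bounded regardless of the sensors.

\begin{lemma}\label{lem:par}
The following bounds hold for any $n$.
\begin{enumerate}
\item[(a)] If the scene is the graph of a function with Lipschitz constant $s$ on a convex planar domain, and the sensors lie above this graph, then $\Lambda\le(3+s)^3$.
\item[(b)] If, from every point of ${\mathbb R}^3$, a ray in a uniformly random direction crosses on average at most $N_{\rm d}\ge1$ polygons (the {\it depth complexity}), then $\Lambda\le500N_{\rm d}$.
\item[(c)] If $\omega_{ij}=0$ whenever $d_{ij}>\bar\rho$, and every ball of radius $\bar\rho$ contains at most $N_{\rm s}$ sensors, then $\Lambda\le N_{\rm s}$.
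\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:par}.
\end{IEEEproof}

Case (c) is the customary locality assumption. In (a) and (b), range and density are unrestricted, and every pair of sensors may share a polygon.

\section{Global Objective and Utility Function}
\label{sec:3}

\subsection{Objective, Utility and Environmental Change}

At round $k$, the view of polygon $j$ by sensor $i$ has a value $W^k_{ij}(a_i)$. These values are unknown to the sensors. They may vary arbitrarily with $i$, $j$, $a_i$ and $k$, but the sequence does not depend on the random choices of the sensors.

\begin{assumption}\label{ass:3}
$W^k_{ij}(a_i)$ lies between $0$ and the fraction of the image area that $\Q_j$ occupies when sensor $i$ takes action $a_i$.
\end{assumption}

This covers the change detection reward of \cite{HWF}, with pixel counts idealized as areas. It also covers any product of an information score in $[0,1]$ with the image fraction.

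At unit focal length the image has area $\pi\tan^2\psi$, and solid angle is magnified by at most $\cos^{-3}\psi$. Hence
\begin{equation}
\sum_jW^k_{ij}(a_i)\le1,\qquad W^k_{ij}(a_i)\le Z\omega_{ij},\qquad Z:=\max\frac{4}{\sin^2\psi\cos\psi}\ge4,
\label{eq:budget}
\end{equation}
where the maximum is over all sensors and actions. The numbers $K$ and $Z$ describe the camera hardware.

We use the first fusion rule of \cite{HWF}, which is the one in its experiments, and the marginal contribution utility:
\begin{equation*}
W^k_S(a_S):=\sum_j\max_{i\in S}W^k_{ij}(a_i),\qquad W^k:=W^k_\V,\qquad U^k_i(a):=W^k(a)-W^k_{\V\setminus\{i\}}(a_{-i}).
\end{equation*}
Then $U_i^k\in[0,1]$ and $W^k\in[0,n]$. As shown in \cite{HWF}, sensor $i$ obtains $U_i^k(a)$ by one exchange of messages with the sensors that share its polygons. We measure environmental change per sensor by
\begin{equation*}
\nu(k):=\frac1n\sum_i\max_{a_i\in\A_i}\sum_j\big|W^k_{ij}(a_i)-W^{k-1}_{ij}(a_i)\big| .
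\end{equation*}
This is small both for slow changes everywhere and for abrupt changes seen by a small fraction of the sensors.

\subsection{Decomposition of the Objective}

For $S\subseteq\V$, let $\omega_j(S):=\max_{i\in S}\omega_{ij}$ and $\omega(S):=\sum_j\omega_j(S)$. The {\it overlap} of a partition $\PP$ of $\V$ is
\begin{equation*}
E_\PP:=\sum_{B\in\PP}\omega(B)-\omega(\V).
\end{equation*}

\begin{theorem}\label{thm:sep}
Under Assumptions \ref{ass:2} and \ref{ass:3}, for every $M\ge1$ there is a partition $\PP$ of $\V$ into blocks of at most $M$ sensors with
\begin{equation}
E_\PP\le c\,(\Lambda/M)^{1/3}\,n .
\label{eq:overlap}
\end{equation}
It is computable in polynomial time from $M$, $\Lambda$ and the sensor positions. For all $k$ and $a\in\A$,
\begin{equation}
0\le\sum_{B\in\PP}W^k_B(a_B)-W^k(a)\le ZE_\PP .
\label{eq:decomp}
\end{equation}
\end{theorem}

By (\ref{eq:decomp}), optimizing each block separately loses at most $ZE_\PP$. So, in a known environment, a joint action within $\delta n$ of the global optimum can be computed in time $K^{c\Lambda Z^3/\delta^3}$ times a polynomial in the input length. Whenever the optimal images carry a fixed average amount of information, that is, $\max W^k$ is of order $n$, the approximation ratio tends to $1$ as $\delta\to0$.

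\section{Learning Algorithm}
\label{sec:4}

The sensors need not know the partition, the geometry or the environment. Algorithm \ref{alg:1} uses only a sensor's last two actions and its last two payoffs $u_i(k):=U^k_i(a(k))$. Its parameters are an exploration rate $\varepsilon\in(0,1/2]$ and a number $\beta>0$.

\begin{algorithm}[t]
\caption{Partially irrational play with $\kappa=1$, run concurrently by every sensor $i$}
\label{alg:1}
\begin{algorithmic}
\STATE {\bf Initialization:} Execute any $a_i(1)$ and observe $u_i(1)$. Set $a_i(0)=a_i(1)$, $u_i(0)=u_i(1)$, $k=1$.
\STATE {\bf Step 1:} Draw $\xi_i(k)$ uniformly from $[0,1]$. Set $b_i(k)=a_i(k)$ if $\xi_i(k)\le e^{\beta(u_i(k)-u_i(k-1))}$, and $b_i(k)=a_i(k-1)$ otherwise.
\STATE {\bf Step 2:} Set $e_i(k+1)=1$ with probability $\varepsilon$, and $e_i(k+1)=0$ otherwise.
\STATE {\bf Step 3:} If $e_i(k+1)=0$, set $a_i(k+1)=b_i(k)$. If $e_i(k+1)=1$, draw $a_i(k+1)$ uniformly from $\C_i(a_i(k))\setminus\{a_i(k)\}$, excluding also $a_i(k-1)$ when $u_i(k)<u_i(k-1)$.
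\STATE {\bf Step 4:} Execute $a_i(k+1)$, observe $u_i(k+1)$, increase $k$ by one and return to Step 1.
\end{algorithmic}
\end{algorithm}

This is the algorithm PHPIP of \cite{HWF,GHF}, applied to the objective scaled by $\beta/\ln(1/\varepsilon)$, with one change. There, the probability of keeping a worse action carries a factor $\kappa\le1/2$. We take $\kappa=1$, so that an isolated exploration is a Metropolis step.

Define the optimality gap per sensor by
\begin{equation*}
R(k):=\frac1n\,\EE\Big[\max_{a\in\A}W^k(a)-W^k(a(k))\Big]\in[0,1].
\end{equation*}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and let the sensors follow Algorithm \ref{alg:1} from any initial distribution. Then, for every $k\ge1$,
\begin{equation}
R(k)\le c\left[\frac{\ln K}{\beta}+Z\Big(\frac{\Lambda\beta}{\ln(1/\varepsilon)}\Big)^{1/3}\right]
+(1-\varepsilon^2)^{k-1}R(1)+\frac1\varepsilon\sum_{s=2}^k(1-\varepsilon^2)^{k-s}\nu(s).
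\label{eq:main}
\end{equation}
\end{theorem}

The bound involves neither the number of sensors, nor the number of polygons, nor the size of the scene. Given $\delta\in(0,1)$, choose $\beta$ and then $\varepsilon$ so that each term of the bracket contributes $\delta/4$. With a new constant $c$ this gives $1/\varepsilon=K^{c\Lambda Z^3/\delta^4}$, and
\begin{equation}
R(k)\le\delta\quad\mbox{for all }k\ge\varepsilon^{-3},\quad\mbox{provided }\nu(s)\le\varepsilon^4\mbox{ for all }s.
\label{eq:delta}
\end{equation}
For fixed hardware and accuracy, the learning time is thus $e^{O(\Lambda)}$. The tolerated change is proportional to the size of the network: the views of $\varepsilon^4n/2$ sensors may change completely in every round.

Choosing the parameters in this way requires a bound on $\Lambda$. The following schedule requires no knowledge at all. In stage $t=1,2,\dots$, restart Algorithm \ref{alg:1} from the current joint action and run it for $8^t$ rounds with
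\begin{equation}
\varepsilon=2^{-t},\qquad\beta=t^{1/4}.
\label{eq:schedule}
\end{equation}

\begin{theorem}\label{thm:anneal}
Under Assumptions \ref{ass:1}--\ref{ass:3}, in a static environment, the schedule (\ref{eq:schedule}) gives
\begin{equation*}
R(k)\le c\,(\ln K+Z\Lambda^{1/3})\,(\ln k)^{-1/4}\quad\mbox{for all }k\ge2\mbox{ and all }n.
\end{equation*}
\end{theorem}

\section{Convergence Analysis}
\label{sec:5}

\subsection{Preliminary: Truncated Objective and Reference Chain}
\label{sec:5.1}

In the analysis of Algorithm \ref{alg:1} we put $M:=\ln(1/\varepsilon)/(100\beta)$ and let $\PP$ be the partition of Theorem \ref{thm:sep}. If $\beta<\ln K$ or $M<Z^3$, then (\ref{eq:main}) is trivial for a large $c$, because $R(k)\le1$. We therefore assume $\beta\ge\ln K>1$ and $M\ge Z^3\ge64$. Set
\begin{equation}
\Theta:=e^{\beta M},\qquad\lambda:=\Theta^{-109},\qquad\mbox{so that}\quad\varepsilon=\Theta^{-100},\quad\max\{e^\beta,\,Z,\,112\beta M\}\le\Theta .
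\label{eq:theta}
\end{equation}
We also set $W^0_{ij}:=W^1_{ij}$, so that $\nu(1)=0$.

Since a polygon may be visible to arbitrarily many sensors, concurrent explorations can interfere however small $\varepsilon$ is. To isolate this effect, define
\begin{equation*}
\tau_j:=Z\sqrt\varepsilon\sum_i\omega_{ij},\qquad\tau:=\sum_j\tau_j\le\Theta^{-49}n,\qquad T_j:=\{i:\ Z\omega_{ij}>\tau_j\}.
\end{equation*}
Then $|T_j|\le\varepsilon^{-1/2}$. Split $W^k=\Phi^k+\Psi^k$, where $\Phi^k:=\Phi^k_\V$ and
\begin{equation*}
\Phi^k_S(a_S):=\sum_j\max_{i\in S}\big(W^k_{ij}(a_i)-\tau_j\big)^+,\qquad
\Psi^k(a):=\sum_j\min\Big\{\tau_j,\max_iW^k_{ij}(a_i)\Big\}\in[0,\tau].
\end{equation*}
By (\ref{eq:budget}), the $j$th term of $\Phi^k$ depends only on the sensors in $T_j$. Write $U^k_i=\hat U^k_i+\check U^k_i$ for the marginal contributions to $\Phi^k$ and to $\Psi^k$. Both are nonnegative. At most one sensor has a positive marginal contribution to any polygon, so
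\begin{equation}
\sum_i\check U^k_i(a)\le\tau\qquad\mbox{for all }a.
\label{eq:checksum}
\end{equation}

We next define a {\it reference chain} $P_k$ on $\A$, used only in the analysis. One step treats the blocks of $\PP$ one after another in a fixed order. In block $B$, each sensor tosses a coin with success probability $\varepsilon$. Nothing happens unless exactly one sensor $i\in B$ succeeds. That sensor draws $a_i'$ uniformly from $\C_i(a_i)\setminus\{a_i\}$ and adopts it with probability $\min\{1,e^{\beta(\Phi^k(a_i',a_{-i})-\Phi^k(a))}\}$. The update of each block is reversible with respect to
\begin{equation*}
\pi_k(a)\propto e^{\beta\Phi^k(a)}\prod_i\big(|\C_i(a_i)|-1\big).
\end{equation*}
Let $D(\cdot\|\cdot)$ denote relative entropy. The logarithm of the normalizing constant of $\pi_k$ exceeds $\beta\max\Phi^k$ by an amount in $[0,2n\ln K]$. The entropy of any distribution $\mu$ on $\A$, and the logarithm of the product above, both lie in $[0,n\ln K]$. Hence
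\begin{equation}
\big|D(\mu\|\pi_k)-\beta\big(\max\Phi^k-\EE_\mu\Phi^k\big)\big|\le2n\ln K .
\label{eq:KLgap}
\end{equation}

\subsection{Auxiliary Results}

The first lemma is the geometric core of the paper. It does not use Subsection \ref{sec:5.1}.

\begin{lemma}\label{lem:cut}
Under Assumption \ref{ass:2}, every $S\subseteq\V$ with $N=|S|>56\Lambda$ can be split into sets $S_1,S_2$ of at most $27N/28$ sensors each, such that
\begin{equation*}
\omega(S_1)+\omega(S_2)-\omega(S)=\sum_j\min\{\omega_j(S_1),\omega_j(S_2)\}\le c\,\Lambda^{1/3}N^{2/3}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:cut}.
\end{IEEEproof}

The reference chain may mix very slowly. Nevertheless, it reduces relative entropy at a rate free of $n$, down to a level set by the overlap.

\begin{lemma}\label{lem:ref}
For every distribution $\mu$ on $\A$,
\begin{equation*}
D(\mu P_k\|\pi_k)\le(1-\lambda)D(\mu\|\pi_k)+\lambda\,(3\beta ZE_\PP+4n\ln K).
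\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:ref}.
\end{IEEEproof}

We compare the reference chain with the joint actions $b(k)$ of Step 1. Say that sensor $i$ {\it moves} at round $s$ if $a_i(s)\ne a_i(s-1)$, and {\it rests} otherwise. Let $h_0:=0$ and
\begin{equation*}
h_s:=\EE\sum_{i\text{ moves at }s}\check U^s_i(a(s)),\qquad s\ge1.
\end{equation*}

\begin{lemma}\label{lem:couple}
For each $k\ge1$ there is a random joint action $b'$, whose law given $b(k)$ is $P_k(b(k),\cdot)$, such that $\Delta_k:=\EE\,|\{i:\ b_i'\ne b_i(k+1)\}|$ satisfies
\begin{equation*}
\Delta_k\le12\,\Theta^{-146}n+\beta\,(h_{k-1}+h_{k+1})+\beta n\,(\nu(k)+\nu(k+1)).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:couple}.
\end{IEEEproof}

The bound $h_s\le\tau$ from (\ref{eq:checksum}) is too weak for our purpose. However, a polygon that many sensors can see is soon taken by a resting sensor and then stays taken, so $h_s$ is much smaller on average. Fix a final round $T$ and put
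\begin{equation*}
w_s:=(1-\lambda)^{T-s},\qquad V:=\sum_{s=2}^Tw_s\nu(s).
\end{equation*}

\begin{lemma}\label{lem:crowd}
$\sum_{s=1}^Tw_sh_s\le4\Theta^{-39}n+2\Theta nV$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:crowd}.
\end{IEEEproof}

\subsection{Proof of Theorems}

\subsection*{Proof of Theorem \ref{thm:sep}}

If $M<56\Lambda$, take single sensors as blocks. Then $E_\PP\le n$, which gives (\ref{eq:overlap}). Otherwise, start from $\V$ and apply Lemma \ref{lem:cut} to every set with more than $M$ sensors, until none remains. Each cut is found in polynomial time.

The overlap $E_\PP$ is the sum of $\omega(S_1)+\omega(S_2)-\omega(S)$ over all cuts. Share the cost of cutting $S$ equally among its members, so that each pays at most $c(\Lambda/|S|)^{1/3}$. The sets for which a given sensor pays have more than $M$ members, and their sizes grow by a factor of at least $28/27$ from each to its parent. Summing this geometric series gives (\ref{eq:overlap}).

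The function $(x_B)_{B\in\PP}\mapsto\sum_Bx_B-\max_Bx_B$ is nonnegative, nondecreasing and positively homogeneous on nonnegative vectors. Apply it to $x_B=\max_{i\in B}W^k_{ij}(a_i)\le Z\omega_j(B)$ and sum over $j$. This gives (\ref{eq:decomp}). The same argument shows that (\ref{eq:decomp}) holds with $\Phi$ in place of $W$.

\subsection*{Proof of Theorem \ref{thm:main}}

Let $\mu_k$ be the law of $b(k)$, let $D_k:=D(\mu_k\|\pi_k)$, and let $b'$ be as in Lemma \ref{lem:couple}. We first convert disagreements into relative entropy.

Define $q(x|y):=1/(1+\lambda)$ if $x=y$, and $q(x|y):=\lambda/(K(1+\lambda))$ otherwise. Then $\sum_{x\in\A_i}q(x|y)\le1$. Writing ${\sf H}$ for entropy, Gibbs' inequality gives
\begin{equation*}
{\sf H}(b')-{\sf H}(b(k+1))\le\sum_i{\sf H}(b_i'|b_i(k+1))\le-\sum_i\EE\ln q(b'_i|b_i(k+1))\le\lambda n+\Delta_k\ln\frac K\lambda .
\end{equation*}
Changing one action changes $\ln\pi_k$ by at most $\beta+\ln K$. By (\ref{eq:theta}), $\beta+\ln K+\ln(K/\lambda)\le112\beta M\le\Theta$. Therefore
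\begin{equation*}
D(\mu_{k+1}\|\pi_k)\le D(\mu_kP_k\|\pi_k)+\lambda n+\Theta\Delta_k .
\end{equation*}
Also $|\Phi^{k+1}-\Phi^k|\le n\nu(k+1)$, so $|\ln(\pi_k/\pi_{k+1})|\le2\beta n\nu(k+1)$. With Lemma \ref{lem:ref}, we obtain
\begin{equation}
D_{k+1}\le(1-\lambda)D_k+\lambda(3\beta ZE_\PP+5n\ln K)+\Theta\Delta_k+2\beta n\nu(k+1).
\label{eq:rec}
\end{equation}

We have $\sum_sw_s\le1/\lambda$ and $(1-\lambda)^{-2}\le2$. Lemmas \ref{lem:couple} and \ref{lem:crowd} thus yield
\begin{equation*}
\sum_{k=1}^{T-1}w_{k+1}\Delta_k\le12\Theta^{-37}n+3\beta\sum_{s=1}^Tw_sh_s+3\beta nV\le24\Theta^{-37}n+9\Theta^2nV .
\end{equation*}
Iterating (\ref{eq:rec}) now gives
\begin{equation}
D_T\le w_1D_1+3\beta ZE_\PP+6n\ln K+11\Theta^3nV .
\label{eq:DT}
\end{equation}

Since $b(1)=a(1)$, (\ref{eq:KLgap}) gives $D_1\le\beta(nR(1)+\tau)+2n\ln K$. The joint actions $a(T)$ and $b(T)$ differ only at sensors that move at round $T$. By (\ref{eq:restless}) in Appendix \ref{app:couple}, their expected number is at most $\varepsilon e^\beta n$, and each of them changes $W^T$ by at most $1$. So (\ref{eq:KLgap}) also gives
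\begin{equation*}
nR(T)\le\varepsilon e^\beta n+\tau+(D_T+2n\ln K)/\beta .
\end{equation*}
Combine these bounds with (\ref{eq:DT}), and use $\varepsilon e^\beta+2\tau/n\le3\Theta^{-49}\le1/\beta$. The result is
\begin{equation*}
R(T)\le\frac{11\ln K}{\beta}+\frac{3ZE_\PP}{n}+w_1R(1)+11\Theta^3V .
\end{equation*}
Now (\ref{eq:main}) follows from (\ref{eq:overlap}), the definition of $M$, and the inequalities $\lambda\ge\varepsilon^2$ and $11\Theta^3\le1/\varepsilon$.

\subsection*{Proof of Theorem \ref{thm:anneal}}

In stage $t$, the first term of (\ref{eq:main}) is at most $\bar R_t:=c(\ln K+Z\Lambda^{1/3})t^{-1/4}$, and the last term vanishes. The gap at the end of stage $t$ is therefore at most $\bar R_t+(1-4^{-t})^{8^t-1}\le\bar R_t+2e^{-2^t}$. Using this as the initial gap in (\ref{eq:main}), the gap throughout stage $t+1$ is at most $\bar R_{t+1}+\bar R_t+2e^{-2^t}$. A round $k$ of stage $t+1$ satisfies $k\le8^{t+2}$, which gives the claim. In the first stage the claim follows from $R(k)\le1$.

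\section{Worst-Case Study}
\label{sec:6}

We finally show that occlusion can make monitoring hard, to the extent that $\Lambda$ allows. The randomized {\it gap exponential time hypothesis} (Gap-ETH) \cite{Di,MR} states that, for some $\gamma>0$, no randomized algorithm running in time $O(2^{\gamma N})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a fraction $\gamma$ of the clauses. By the linear-size reductions of \cite{PY}, it implies the following statement, which is all we use.

{\bf (H)} There are constants $d$ and $\eta>0$ such that no randomized algorithm running in time $O(2^{\eta N})$ finds, with probability at least $2/3$, a cut within $\eta N$ edges of the maximum in every $N$-vertex graph of maximum degree at most $d$.

\begin{theorem}\label{thm:hard}
Assume (H). There are constants $c_0,\delta_0>0$ such that the following holds for static, fully known instances satisfying Assumptions \ref{ass:1}--\ref{ass:3} with $K=3$ and $Z\le12$.
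\begin{enumerate}
\item[(a)] No randomized algorithm, given a bound $\Lambda$ on the parallax index, always achieves $\EE W(a)\ge\max W-\delta_0n$ in time $2^{c_0\Lambda}$ times a polynomial in the input length.
\item[(b)] Even for $\Lambda=1$, no randomized polynomial-time algorithm always achieves $\EE W(a)\ge(1-\delta_0)\max W$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Given a graph with $N$ vertices and maximum degree at most $d$, we build a scene with one sensor per vertex, in which each edge has a large target visible only from its two endpoints. The scene is a parallax barrier, in the spirit of Falconer's sets with prescribed projections \cite{Fa}. The phases are set by the standard use of lacunary integers, combined with a short code that keeps the scene subexponential in size.

{\it Phases.} Let $g=\lceil\sqrt N\rceil$. Label the vertices by distinct pairs $(x,y)\in\{0,\dots,g-1\}^2$, and give the vertex $i$ with label $(x,y)$ the set
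\begin{equation*}
F_i:=\{1+x,\ \ g+1+y,\ \ 2g+1+((x+y)\bmod g)\}\subseteq\{1,\dots,3g\}.
\end{equation*}
Two such sets share at most one element. For an edge $e=\{i,i'\}$ let $F_e:=F_i\cup F_{i'}$. Then $|F_l\cap F_e|$ equals $3$ if $l\in e$, and is at most $2$ otherwise. Put
\begin{equation*}
Y_l:=\sum_{f\in F_l}64^f,\qquad t_e:=\frac12+\frac14\sum_{f\in F_e}64^{-f},\qquad z_e:=\frac1{1-t_e}\in[2,\,2.02].
\end{equation*}
Modulo $1$, the number $64^ft_e$ equals $1/4$ if $f\in F_e$ and $0$ otherwise, up to an error of at most $1/252$. Hence
\begin{equation}
Y_lt_e\equiv|F_l\cap F_e|/4\pmod1\quad\mbox{up to an error of at most }1/84 .
\label{eq:phase}
\end{equation}

{\it Scene.} Let $L:=64^{3g}$, $\rho:=1/(60L)$ and $0<w\le1/(20d)$. Sensor $l$ stands at $(0,\rho Y_l,0)$, where $\rho Y_l\le1/20$. In the plane $z=1$, place the bars
\begin{equation*}
0\le x\le1/5,\qquad\iota+1/8\le y/\rho\le\iota+7/8,\qquad\iota=0,\dots,12L-1.
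\end{equation*}
Color the edges greedily with $\chi(e)\in\{1,\dots,2d\}$, so that adjacent edges receive different colors. The target of $e$ consists of the following rectangles in the plane $z=z_e$:
\begin{equation*}
(\chi(e)-1)w\le x/z\le\chi(e)w,\qquad\Big|\frac{y}{z\rho}-\iota-\frac14\Big|\le\frac1{20},\qquad\iota=0,\dots,6L-1.
\end{equation*}
Add the mirror image of all these polygons in the plane $z=0$. Every sensor has three mutually reachable actions $+$, $-$ and $0$. They look along the positive $z$-axis, the negative $z$-axis and the $x$-axis, with $\psi=\pi/4$, so $Z=8\sqrt2\le12$. Target rectangles are worth their image fraction, and bars are worth $0$. All polygons have diameter less than $1$ and distance at least $1$ from the sensors. Thus Assumptions \ref{ass:1}--\ref{ass:3} hold. The instance is constructed in time $2^{O(\sqrt N)}$.

{\it Visibility.} The segment from sensor $l$ to a point $(x,y,z_e)$ of target $e$ meets the plane $z=1$ at
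\begin{equation*}
(x',y')=(x/z_e,\ y/z_e+\rho Y_lt_e)\in[0,1/5]^2 .
\end{equation*}
By (\ref{eq:phase}), $y'/\rho\equiv(1+|F_l\cap F_e|)/4\pmod 1$, up to an error of at most $1/20+1/84<1/16$. So the segment passes between the bars if $l\in e$, and hits a bar if $l\notin e$.

If $l\in e$, no other target blocks the segment, apart from a null set of directions. Indeed, $x/z$ is constant along the segment, so a blocking target $e'$ would have the color of $e$. Then $l\notin e'$, and every segment from $l$ to $e'$ hits a bar, which is a contradiction.

Consequently, with action $+$, each endpoint of $e$ sees each rectangle of $e$ in a fraction $w\rho/(10\pi)$ of its image, and no other sensor sees it. The same holds for action $-$ and the mirror image. Action $0$ sees nothing. With $\alpha:=w/(100\pi)$, we obtain
\begin{equation*}
W(a)=\alpha\sum_{e=\{i,i'\}}\big|\{a_i,a_{i'}\}\cap\{+,-\}\big| .
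\end{equation*}
Replacing $0$ by $+$ does not decrease $W$. On $\{+,-\}^N$, the value $W/\alpha$ is the number of edges plus the size of the cut. By Markov's inequality, an expected gap of at most $\alpha\eta N/3$ therefore yields a cut within $\eta N$ of the maximum with probability at least $2/3$.

{\it Conclusion.} Let $c_0:=\eta/2$ and $\delta_0:=\eta/(6000\pi d)$. For (a), take $w=1/(20d)$ and the bound $\Lambda=n=N$. Then $\delta_0n=\alpha\eta N/3$, and the algorithm would run in time $2^{\eta N/2+O(\sqrt N)}$, contradicting (H).

For (b), take $w=1/(20dN)$. The total area of the scene is then less than $1$, and $\omega_{ij}\le{\rm area}(\Q_j)/(4\pi)$, so $\Lambda=1$. Since $\max W\le\alpha dN$, a relative error $\delta_0$ means an expected gap below $\alpha\eta N/3$. The running time would be $2^{O(\sqrt N)}$, again contradicting (H).
\end{IEEEproof}

Algorithm \ref{alg:1} can be simulated in polynomial time per round. Hence, for $K=3$, $Z=12$ and any fixed $\delta\le\delta_0$, the learning time $e^{O(\Lambda)}$ in (\ref{eq:delta}) is optimal under (H), up to the constant in the exponent.

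The choice of fusion rule also matters. The second rule of \cite{HWF} applies a concave function to $\sum_iW_{ij}$. Take the function $\min\{\cdot,\alpha\}$, with $\alpha$ a small constant, and a flat ceiling of $3N$ unit squares $r_l,r_l',r_l''$. Near sensor $l$ obtains either $\alpha$ from $r_l$ or $\alpha/2$ from $r_l'$. Each of $N$ sensors at distance of order $\sqrt N$ obtains either $\alpha/(4N)$ from every $r_l''$ or $\alpha/N$ from every $r_l$. If fractions $x$ of the near sensors and $y$ of the far sensors take their second option, the objective is
\begin{equation*}
\alpha N\,(5/4-x/2-y/4+xy).
\end{equation*}
The state $x=y=0$ is $\alpha N/4$ below the optimum, and at $x=1/4$ the objective is a further $\alpha N/8$ lower for every $y$. So this rule has barriers of order $n$ even on a plane, and the block argument of this paper does not extend to it.

\section{Conclusions}
\label{sec:7}

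We have shown that, under best-view fusion, the complexity of near-optimal PTZ monitoring is governed by the parallax index and not by the size of the network. Perspective forces every network to split approximately into small groups. Payoff-based learning benefits from this structure without knowing it, also in a changing environment, and under Gap-ETH no algorithm has a subexponential dependence on the index.

Our constants are large, so the bounds describe scaling and are not rules for tuning. We do not claim that the dependence on $\delta$, $K$ or $Z$ is optimal. Whether Theorem \ref{thm:main} holds for the original range $\kappa\le1/2$ remains open.

\appendices

\section{Proof of Lemma \ref{lem:par}}
\label{app:par}

Fix $\rho$ and $S$ as in Definition \ref{def:1}, and let $x$ be the position of one member of $S$. For a point $q$ interior to a polygon with unit normal ${\bf n}(q)$, let
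\begin{equation*}
\varphi(p,q):=\frac{|{\bf n}(q)\cdot(p-q)|}{4\pi|p-q|^3}.
\end{equation*}
Then $\omega_{ij}$ is the integral of $\varphi(p_i,\cdot)$ over the part of $\Q_j$ visible from $p_i$. The left side of (\ref{eq:par}) is thus at most the integral over the scene of the largest $\varphi(p,q)$, taken over the positions $p$ in $S$ that see $q$ and satisfy $|p-q|\ge\rho$. Fix such a pair $p,q$, and note that $|p-x|\le\rho$.

(a) Let $x'$ be the point at height $\rho\sqrt{1+s^2}$ above $x$. By the Cauchy--Schwarz inequality, $x'-p$ lies in the cone $\{y:\ y_3\ge s|(y_1,y_2)|\}$. The segment from $p$ to $q$ lies strictly above the graph, except at $q$. Each point of the segment from $x'$ to $q$ is obtained from the corresponding point of that segment by adding a nonnegative multiple of $x'-p$. By the Lipschitz property and the convexity of the domain, it too lies strictly above the graph. So $q$ is visible from $x'$.

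For the upward normal we have ${\bf n}\cdot(p-q)\ge0$ and ${\bf n}\cdot(x'-p)\ge0$. Hence $|{\bf n}\cdot(p-q)|\le|{\bf n}\cdot(x'-q)|$. Also $|x'-q|\le|p-q|+(2+s)\rho\le(3+s)|p-q|$. It follows that $\varphi(p,q)\le(3+s)^3\varphi(x',q)$. The integral of $\varphi(x',\cdot)$ over the points visible from $x'$ is at most $1$, which proves (a).

(b) Let $x_1,\dots,x_4$ be the vertices of a regular tetrahedron with center $x$ and inradius $\rho$. It contains $p$, so by convexity $|{\bf n}\cdot(p-q)|\le\max_l|{\bf n}\cdot(x_l-q)|$. Its circumradius is $3\rho$, so $|x_l-q|\le|p-q|+4\rho\le5|p-q|$. Thus $\varphi(p,q)\le125\sum_l\varphi(x_l,q)$. The integral of $\varphi(x_l,\cdot)$ over the whole scene is the average number of polygons crossed by a ray from $x_l$. This is at most $N_{\rm d}$, which proves (b).

(c) If $\rho>\bar\rho$, the left side of (\ref{eq:par}) vanishes. Otherwise it is at most $|S|\le N_{\rm s}$.

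\section{Proof of Lemma \ref{lem:cut}}
\label{app:cut}

{\it The cut.} Among the closed axis-parallel cubes containing at least $N/28$ sensors of $S$, choose a smallest one. Let $x$ be its center and $\rho$ its half side. Since $N/28>2$, we have $\rho>0$. The concentric cube of half side $2\rho$ is a union of $27$ cubes of half side $2\rho/3$, each containing fewer than $N/28$ sensors. So at least $N/28$ sensors lie outside it.

Let $\ell:=\lceil(N/\Lambda)^{1/3}\rceil\ge4$, and divide $(\rho,2\rho]$ into $\ell$ equal intervals. One of them contains $\|p_i-x\|_\infty$ for at most $N/\ell$ sensors $i\in S$. Let $t$ be its midpoint, and let $\Gamma$ be the cube with center $x$ and half side $t$. Let $S_1$ consist of the sensors of $S$ in $\Gamma$, and let $S_2:=S\setminus S_1$. Both sets have at least $N/28$ members, hence at most $27N/28$. Put $s_i:=|\,\|p_i-x\|_\infty-t\,|$.

{\it Charging.} Consider a polygon $j$ with $\min\{\omega_j(S_1),\omega_j(S_2)\}>0$, and let $i\in S_1$ and $i'\in S_2$ attain the two maxima. If $d_{ij}\ge s_i/2$, charge $\omega_{ij}$ to $i$. Otherwise, by Assumption \ref{ass:2}, all of $\Q_j$ lies within distance $2d_{ij}<s_i$ of $p_i$. Then $\Q_j\subseteq\Gamma$, so $d_{i'j}\ge s_{i'}$, and we charge $\omega_{i'j}$ to $i'$. In either case the charge is at least the minimum, and the charged sensor $l$ satisfies
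\begin{equation}
d_{lj}\ge s_l/2 .
\label{eq:charge}
\end{equation}
We bound the total charge in three groups.

(i) At most $N/\ell$ sensors have $s_l<\rho/(2\ell)$. Each is charged at most $1$.

(ii) A sensor with $s_l>2\ell\rho$ belongs to $S_2$, so it is charged only for polygons inside $\Gamma$. This cube lies in the ball of radius $2\sqrt3\rho$ about $x$, and $|p_l-x|>2\ell\rho$. The ball therefore occupies a fraction at most $3/\ell^2$ of the directions from $p_l$. The group is charged at most $3N/\ell^2$.

(iii) Each remaining sensor has $s_l\in[s,2s)$ for some $s=2^u\rho/(2\ell)$, with an integer $0\le u\le\log_2(4\ell^2)$. For a fixed $s$, these sensors lie within sup-norm distance $2s$ of the surface of $\Gamma$. They hence occupy at most $c(1+\rho^2/s^2)$ cells of a cubic grid whose cells have diameter $s/2$. By (\ref{eq:charge}) and (\ref{eq:par}), applied with $s/2$ in place of $\rho$, the sensors of one cell are charged at most $\Lambda$ in total. Summing over $u$, the group is charged at most $c\Lambda\sum_u(1+4^{1-u}\ell^2)\le c\Lambda\ell^2$.

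The total is at most $4N/\ell+c\Lambda\ell^2\le c\Lambda^{1/3}N^{2/3}$.

\section{Proof of Lemma \ref{lem:ref}}
\label{app:ref}

We omit the index $k$.

{\it One block.} Fix $B\in\PP$ and the actions outside $B$. The update of $B$ is a chain $Q$ on $\prod_{i\in B}\A_i$, reversible with respect to the conditional distribution $\bar\pi$ of $\pi$. One action changes $\Phi$ by at most $1$, and $M\varepsilon\le1/2$. Hence
\begin{equation*}
\bar\pi(z)\ge e^{-\beta M}K^{-2M},\qquad Q(z,z)\ge\frac12,\qquad Q(z,z')\ge\frac{\varepsilon e^{-\beta}}{2K},
\end{equation*}
where the last bound holds when $z'$ differs from $z$ by one allowed move of one sensor.

Let $f$ be a probability density with respect to $\bar\pi$, with relative entropy $\bar D=\EE_{\bar\pi}f\ln f$. After the update the density is $Qf$, and the relative entropy has dropped by
\begin{equation}
\sum_z\bar\pi(z)\sum_{z'}Q(z,z')f(z')\ln\frac{f(z')}{Qf(z)} .
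\label{eq:drop}
\end{equation}
We bound this as in \cite{Mi}. Since $\ln x\ge2(1-x^{-1/2})$, the inner sum is at least
\begin{equation*}
2Qf-2\sqrt{Qf}\;Q\sqrt f\ \ge\ Qf-(Q\sqrt f)^2\ \ge\ Q(z,z)\sum_{z'}Q(z,z')\big(\sqrt{f(z')}-\sqrt{f(z)}\big)^2,
\end{equation*}
where the functions are evaluated at $z$. The last step writes the variance as half the mean squared difference of two independent samples.

Let $\zeta:=\max\sqrt f-\min\sqrt f$. By Assumption \ref{ass:1}, a simple path of at most $MK$ allowed moves joins a minimizer of $f$ to a maximizer. Keep only its moves and apply the Cauchy--Schwarz inequality. This shows that (\ref{eq:drop}) is at least $\varepsilon e^{-\beta(M+1)}\zeta^2/(4MK^{2M+2})$. On the other hand, $\min f\le1\le\max f$, so
\begin{equation*}
\bar D\le\EE_{\bar\pi}(f-1)^2\le\zeta^2\,\EE_{\bar\pi}(\sqrt f+1)^2\le4\zeta^2 .
\end{equation*}
Since $K\le e^\beta$, the drop is at least $\varepsilon e^{-9\beta M}\bar D=\lambda\bar D$.

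{\it All blocks.} Let $\mu^B$ be the distribution just before block $B$ is treated, and let $a^*$ maximize $\Phi$. The update of $B$ preserves the marginal on $B^c:=\V\setminus B$. By the chain rule, it therefore lowers $D(\cdot\|\pi)$ by at least $\lambda$ times the conditional relative entropy
\begin{equation*}
X_B:=-{\sf H}(a_B|a_{B^c})-\EE\ln\pi(a_B|a_{B^c}),\qquad a\sim\mu^B .
\end{equation*}
Using ${\sf H}(a_B|a_{B^c})\le|B|\ln K$ and $\pi(a_B^*|a_{B^c})\le1$, we get
\begin{equation*}
X_B\ge\EE\ln\frac{\pi(a_B^*|a_{B^c})}{\pi(a_B|a_{B^c})}-|B|\ln K\ge\beta\,\EE\big[\Phi(a_B^*,a_{B^c})-\Phi(a)\big]-2|B|\ln K .
\end{equation*}

Let $I_B:=\sum_j\min\{\omega_j(B),\omega_j(B^c)\}$. By the identity $x+y-\max\{x,y\}=\min\{x,y\}$, the function $\Phi_B+\Phi_{B^c}-\Phi$ takes values in $[0,ZI_B]$. Hence
\begin{equation*}
\Phi(a_B^*,a_{B^c})-\Phi(a)\ge\Phi_B(a_B^*)-\Phi_B(a_B)-ZI_B .
\end{equation*}
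The right side depends only on $a_B$, which has the same law under $\mu^B$ as under $\mu$.

We now sum over $B$. For each $j$, the block with the largest $\omega_j(B)$ contributes the second largest value to $\sum_BI_B$, and every other block contributes its own value. So $\sum_BI_B\le2E_\PP$. By (\ref{eq:decomp}) for $\Phi$, we also have $\sum_B\Phi_B(a_B^*)\ge\max\Phi$ and $\sum_B\Phi_B\le\Phi+ZE_\PP$. Therefore
\begin{equation*}
\sum_BX_B\ge\beta(\max\Phi-\EE_\mu\Phi)-3\beta ZE_\PP-2n\ln K\ge D(\mu\|\pi)-3\beta ZE_\PP-4n\ln K,
\end{equation*}
where the last step is (\ref{eq:KLgap}). Since $D(\mu P\|\pi)\le D(\mu\|\pi)-\lambda\sum_BX_B$, the lemma follows.

\section{Proof of Lemma \ref{lem:couple}}
\label{app:couple}

{\it Few sensors move.} Let $\sigma_i(1):=0$. Let $\sigma_i(s+1):=1$ if $e_i(s+1)=1$, or if both $\sigma_i(s)=1$ and $\xi_i(s)>e^{-\beta}$; otherwise let $\sigma_i(s+1):=0$. Payoffs lie in $[0,1]$. So a sensor that moves at round $s+1$ without exploring must have moved at round $s$ and drawn $\xi_i(s)>e^{-\beta}$. By induction,
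\begin{equation}
i\mbox{ moves at round }s\ \Longrightarrow\ \sigma_i(s)=1,\qquad{\rm Prob}[\sigma_i(s)=1]\le\varepsilon e^\beta .
\label{eq:restless}
\end{equation}
Let $J:=\{i:\ \sigma_i(k)=1\mbox{ or }e_i(k+1)=1\}$. The events $i\in J$ are independent over $i$, and each has probability at most $2\varepsilon\Theta$. Outside $J$, the joint actions $a(k-1)$, $a(k)$, $b(k)$ and $a(k+1)$ coincide.

{\it Their influence is small.} The $j$th term of $\hat U^k_i$ lies in $[0,Z\omega_{ij}]$, and it depends on $a_{i'}$ only if $i'\in T_j$. So, at two joint actions that agree outside $J\setminus\{i\}$, the values of $\hat U^k_i$ differ by at most
\begin{equation*}
\chi_i:=Z\sum_j\omega_{ij}\,|T_j\cap J\setminus\{i\}| .
\end{equation*}
By independence and $|T_j|\le\varepsilon^{-1/2}$,
\begin{equation}
\EE\sum_{i\in J}\chi_i\le(2\varepsilon\Theta)^2Z\varepsilon^{-1/2}n\le4\Theta^{-147}n .
\label{eq:chi}
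\end{equation}

{\it Observed payoffs.} For $s\in\{k-1,k,k+1\}$, put
\begin{equation}
y_i(s):=|u_i(s)-\hat U^k_i(a(s))|\le\check U^s_i(a(s))+|\hat U^s_i(a(s))-\hat U^k_i(a(s))| .
\label{eq:y}
\end{equation}
The map $x\mapsto((x_i-\max_{i'\ne i}x_{i'})^+)_i$ is $1$-Lipschitz in the $\ell^1$ norm. Indeed, as one input varies, at most one output changes at a time, and it does so at unit speed. Hence the last term of (\ref{eq:y}), summed over all $i$, is at most $n\nu(k)$ for $s=k-1$, is zero for $s=k$, and is at most $n\nu(k+1)$ for $s=k+1$.

{\it The coupling.} Obtain $b'$ by one step of the reference chain from $b(k)$. Use the coins $e_i(k+1)$, and use $\xi_i(k+1)$ as the acceptance thresholds. If $e_i(k+1)=1$ and $\sigma_i(k)=0$, use $a_i(k+1)$ as the trial action. It has the right law, because then $a_i(k-1)=a_i(k)=b_i(k)$. For the other sensors, draw trial actions independently. Every intermediate joint action of this step agrees with $b(k)$ outside $J$.

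We distinguish three cases for a sensor $i$. In the last two, probabilities are conditional on all random draws except $\xi_i(k+1)$, and we use that $x\mapsto\min\{1,e^{\beta x}\}$ is $\beta$-Lipschitz.

(i) $e_i(k+1)=1$, and either $\sigma_i(k)=1$ or another sensor of the same block explores. The expected number of such sensors is at most $\varepsilon^2(e^\beta+M)n\le2\Theta^{-199}n$.

(ii) $e_i(k+1)=1$, and (i) fails. Then $i\in J$, and $i$ moves at round $k+1$. Both processes choose between the same two actions. The algorithm uses the gain $u_i(k+1)-u_i(k)$. The reference chain uses $\hat U^k_i(a_i(k+1),z_{-i})-\hat U^k_i(z)$, where $z$ is its current joint action. Outside $J\setminus\{i\}$, the two arguments agree with $a(k+1)$ and $a(k)$, respectively. So the probability of disagreement is at most
\begin{equation*}
\beta\,\big(2\chi_i+y_i(k)+y_i(k+1)\big).
\end{equation*}

(iii) $e_i(k+1)=0$. Then $b_i'=b_i(k)=a_i(k+1)$. Disagreement is possible only if $a_i(k+1)\ne a_i(k)$, so we keep only such sensors in this case. For them, $a_i(k+1)=a_i(k-1)$ and $u_i(k)<u_i(k-1)$. In particular, $i$ moves at rounds $k$ and $k+1$, and $i\in J$. The probability of disagreement is at most
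\begin{equation*}
\beta\,(u_i(k)-u_i(k+1))^+\le\beta\,|u_i(k-1)-u_i(k+1)|\le\beta\,\big(\chi_i+y_i(k-1)+y_i(k+1)\big).
\end{equation*}

It remains to sum the terms $\check U^s_i(a(s))$ that arise from (\ref{eq:y}) in cases (ii) and (iii).
\begin{itemize}
\item For $s=k+1$, the sensors concerned move at round $k+1$. They contribute at most $h_{k+1}$ in expectation.
\item For $s=k$, they have $e_i(k+1)=1$, an event independent of $a(k)$. By (\ref{eq:checksum}), they contribute at most $\varepsilon\tau$.
\item For $s=k-1$, they move at round $k$, so they either move at round $k-1$ or have $e_i(k)=1$. They contribute at most $h_{k-1}+\varepsilon\tau$.
\end{itemize}
Together with (\ref{eq:chi}), this gives
\begin{equation*}
\Delta_k\le2\Theta^{-199}n+\beta\big(8\Theta^{-147}n+2\varepsilon\tau+h_{k-1}+h_{k+1}+n\nu(k)+n\nu(k+1)\big).
\end{equation*}
The lemma follows from $\beta\le\Theta$ and $\varepsilon\tau\le\Theta^{-149}n$.

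\section{Proof of Lemma \ref{lem:crowd}}
\label{app:crowd}

Fix $s\ge1$. Let $x_j:=\min\{\tau_j,\max_iW^s_{ij}(a_i(s))\}$, and let $x_j^\circ\le x_j$ be the same quantity with the maximum restricted to the sensors resting at round $s$. Put $g_s:=\EE\sum_jx_j^\circ\in[0,\tau]$. At most one sensor has a positive marginal contribution to $x_j$. If that sensor moves, its contribution is at most $x_j-x_j^\circ$. Hence $h_s\le\EE\sum_j(x_j-x_j^\circ)$.

Condition on the history up to and including $a(s)$. Let $F_j$ be the event that a chosen sensor attaining $x_j$ rests at round $s+1$. Its probability is at least $(1-\varepsilon)e^{-\beta}\ge1/(2\Theta)$. Let $F_j^\circ$ be the event that a chosen resting sensor attaining $x_j^\circ$ rests again; if no sensor rests at round $s$, let it be the sure event. Its probability is at least $1-\varepsilon$.

Evaluate the counterpart of $x_j^\circ$ at round $s+1$ in the environment of round $s$. It is at least $x_j$ on $F_j$ and at least $x_j^\circ$ on $F_j^\circ$. It is therefore at least $x_j^\circ{\bf 1}_{F_j^\circ}+(x_j-x_j^\circ){\bf 1}_{F_j}$. Passing to the environment of round $s+1$ lowers the sum over $j$ by at most $n\nu(s+1)$. Consequently,
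\begin{equation}
g_{s+1}\ge g_s-\varepsilon\tau+\frac{h_s}{2\Theta}-n\nu(s+1).
\label{eq:g}
\end{equation}

The environment after round $T$ does not affect $h_1,\dots,h_T$, so we may assume $\nu(T+1)=0$. The weights $w_s$ increase to $w_T=1$, and $0\le g_s\le\tau$. Summation by parts thus gives $\sum_{s=1}^Tw_s(g_{s+1}-g_s)\le\tau$. Multiply (\ref{eq:g}) by $w_s$ and sum over $s$ to obtain
\begin{equation*}
\sum_{s=1}^Tw_sh_s\le2\Theta\Big(\tau+\frac{\varepsilon\tau}{\lambda}+nV\Big)\le4\Theta^{10}\tau+2\Theta nV\le4\Theta^{-39}n+2\Theta nV .
\end{equation*}

\end{document}
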